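# Bounding the Codelength of Space Partitioning by Deleting One Candidate

Claude

*Autonomous unpublished manuscript*

## Abstract

In relative entropy coding with space partitioning, a sample is described by the index of a bin and by its position in that bin's random sequence. He, Flamich and Hernández-Lobato (2024) bounded the entropy of this two-part code. We give a short, self-contained proof of their theorem. It rests on one observation: deleting a losing candidate does not change the winner. The only property of the arrival times that we need comes from merging two exponential gaps. We never condition on the winner, transform a Poisson process, or find the distribution of a score or an index. The proof covers every search heuristic, allows overlapping bins, and lowers the additive constant from 4 to 3.

## 1 Introduction

Suppose a sender observes data $X$ and wants a receiver to obtain a sample $Z\sim Q_{Z|X}$. If they share randomness, both can generate the same list of candidates, and the sender only has to name one. This task is called *relative entropy coding* (REC). With the Poisson functional representation (PFR) of Li and El Gamal (2018), the chosen index has entropy at most
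$$I[X;Z]+\log_2(I[X;Z]+1)+4 .$$

Searching the list can be slow. He et al. (2024) therefore split the space into $J$ bins, give each bin its own list, and let the sender visit promising bins more often. The message consists of a bin index $j^*$ and a local index $K$ (their $\tilde n^*$). Their main theorem, Theorem 3.1, states that
$$\mathbb H[j^*,K]\le I[X;Z]+\mathbb E_X[\epsilon]+\log_2\big(I[X;Z]-\log_2J+\mathbb E_X[\epsilon]+1\big)+4, \tag{1}$$
where, writing $r=dQ_{Z|X}/dP_Z$,
$$\epsilon=\mathbb E_{z\sim Q_{Z|X}}\big[\max\{0,\ \log_2J-\log_2 r(z)\}\big]. \tag{2}$$

The difficulty is to count the candidates that precede the winner, because the winner depends on those same candidates. Earlier proofs resolve this by determining the conditional law of the other candidates given the winner. Our aim is to remove that step. Our contributions are as follows.

- We prove (1) from one elementary identity, used twice. Deleting the winner shows that the sampler is exact. Deleting a loser bounds the local index. We prove the identity as well, and assume no result about Poisson processes or PFR.
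- We obtain (1) with constant 3, and avoid a step of the original proof that does not hold as written (Section 4).
- We show that the same argument gives the companion bound of He et al. for greedy Poisson rejection sampling.

## 2 Preliminary

**Notation.** Random variables take values in Polish spaces, and all functions are measurable. We write $P=P_Z$, $Q=Q_{Z|X=x}$ and $r=dQ/dP$, suppressing $x$. We assume $I[X;Z]<\infty$, since otherwise (1) is trivial. Thus $r$ exists for almost every $x$, and $\log_2 r$ is integrable under $P_{X,Z}$. We put $\log_2^+y=\max\{0,\log_2y\}$.

**Candidate sequences.** Let $\Delta_1,\Delta_2,\dots$ be independent $\mathrm{Exp}(1)$ *gaps*, and put $T_0=0$ and $T_n=T_{n-1}+\Delta_n$. Independently, let $M_1,M_2,\dots$ be i.i.d. *marks* with law $\mu$. The $n$-th *candidate* is $C_n=(T_n,M_n)$. We write $\Pi=(C_1,C_2,\dots)$, and $\Pi^{-n}$ for this sequence with $C_n$ deleted. The remaining candidates keep their times and marks. Finally, $\nu(dt,dm)=dt\,\mu(dm)$ for $t>0$.

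**Deleting a candidate.** The following identity is a special case of the Mecke equation (Mecke, 1967; Last and Penrose, 2017, Chapter 4).

**Lemma 2.1 (Deletion identity).** *For every $F\ge0$,*
$$\mathbb E\sum_{n\ge1}F(C_n,\Pi^{-n})=\mathbb E\int F(c,\Pi)\,\nu(dc).$$

In this case it amounts to one change of variables, given in Appendix A.1.

## 3 Analysing Space Partitioning by Deletion

We first recall the algorithm, and then state the bound and explain where it comes from.

### 3.1 Coding Scheme

Fix bins $B_1,\dots,B_J$ that partition the space, with $P(B_j)=1/J$, and let $P_j=P(\,\cdot\mid B_j)$. Put
$$w(z)=r(z)/J .$$
Algorithm 2 of He et al. (2024) works as follows.

1. The sender chooses a distribution $\pi$ on the bins, which may depend on $x$.
2. At time $T_n$, the sender draws $j_n\sim\pi$ and takes the next unused sample $Z_n$ from the list of bin $j_n$. The lists are independent, and list $j$ is i.i.d. from $P_j$. Hence the marks $M_n=(j_n,Z_n)$ are i.i.d. with law $\mu(j,dz)=\pi(j)P_j(dz)$.
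3. A candidate $c=(t,j,z)$ receives the *score* $\tau(c)=\pi(j)\,t/w(z)$, which is infinite if $w(z)=0$.
4. The *winner* $C^*=(T^*,j^*,Z^*)$ is the candidate with the smallest score $\tau^*$. The sender transmits $j^*$ and the position $K$ of $Z^*$ in list $j^*$.

Write $c\prec c'$ if $c$ has the same bin index as $c'$ and an earlier time. Then
$$K-1=\#\{n: C_n\prec C^*\}.$$

The implementation stops once $T_n/r'_{\max}$ exceeds the best score so far, where $r'_{\max}=\max_j\sup_{z\in B_j}w(z)/\pi(j)$. No later candidate can then win, so it returns the minimiser over the whole sequence. We analyse this minimiser, and do not require $r'_{\max}$ to be finite.

We assume that $\pi(j)>0$ whenever $\int w\,dP_j>0$, as otherwise the algorithm never stops. Since $\frac1J\sum_jP_j=P$, this gives
$$\sum_{j:\,\pi(j)>0}w(z)\,P_j(dz)=Q(dz). \tag{3}$$

### 3.2 Codelength of the two-part code

Because $\log_2^+w=\log_2w+\max\{0,-\log_2w\}$, the terms in (1) combine into a single quantity:
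$$A:=\mathbb E_{X,Z}\big[\log_2^+w(Z)\big]=I[X;Z]-\log_2J+\mathbb E_X[\epsilon]. \tag{4}$$

**Theorem 3.1.** *For every $P_{X,Z}$, every $J\ge1$, and all bins and $\pi$ as above,*
$$\mathbb H[j^*,K]\le\log_2J+A+\log_2(A+2)+2. \tag{5}$$
*In particular, (1) holds with 3 in place of 4.*

The proof is in Appendix A.2. It compares two regions. The points that would beat the winner have $\nu$-measure $\tau^*$. Exactly one candidate beats all the others, so Lemma 2.1 forces $\mathbb E[\tau^*]=1$. The points that would precede the winner in its bin have $\nu$-measure $w(Z^*)\tau^*$. Deleting a candidate from this second region leaves the winner unchanged, so Lemma 2.1 gives
$$\mathbb E\left[\frac{K-1}{w(Z^*)}\right]\le\mathbb E[\tau^*]=1 .$$
Jensen's and Gibbs' inequalities then give (5).

### 3.3 Generality of the Deletion Argument

The bins enter the proof only through (3). Theorem 3.1 therefore holds for any probability measures $P_1,\dots,P_J$ with average $P$. This includes overlapping bins, and parallel threads, for which $P_j=P$.

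The argument also applies to *greedy Poisson rejection sampling* (GPRS). Here GPRS runs on the marks, with proposal $\mu$ and target $w(z)P_j(dz)$, so the density ratio is $w(z)/\pi(j)$. It returns the first candidate $(T^*,j^*,Z^*)$ satisfying $t<\sigma(w(z)/\pi(j))$, for a certain increasing function $\sigma$. Flamich (2023, Section 3 and Appendix A) constructs $\sigma$ so that this candidate exists almost surely, its mark has the target law, and
$$\sigma^{-1}(t)=\int_0^tS(u)\,du,\qquad S(u)=\mathbb P[T^*\ge u\mid X=x]. \tag{6}$$
We use these facts only for the next result.

**Theorem 3.2.** *For GPRS with space partitioning, (1) holds with $5.3$ in place of $4$.*

This implies Theorem 3.3 of He et al. (2024), where the constant is 6. The proof is in Appendix A.3.

## 4 Related Works

**Conditioning on the winner.** The standard analysis of the PFR index is due to Li and El Gamal (2018). Li and Anantharam (2021, Lemma 3) developed it into the generalized Poisson matching lemma, and Li (2024) obtained $\mathbb H[K]\le I[X;Z]+\log_2(I[X;Z]+2)+2$ for $J=1$. Yehudayoff (2026) gives a short exposition of the index bound for finite alphabets without bins.

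The shortest route to (1) that we can assemble from this literature applies the matching lemma to each bin, which gives $\mathbb E[K-1\mid X,Z^*]\le w(Z^*)$. So we claim no novelty for the index inequality itself, or for the idea behind the smaller constant. That route, however, rests on three distributional facts:

1. The scores form a Poisson process with marks drawn from $Q$.
2. The winning score is exponential and independent of the winning sample.
3. Given the winner, the other candidates form a Poisson process on the region of larger scores.

Our proof uses none of them. The change of variables behind Lemma 2.1 replaces all three.

**The original proof.** He et al. (2024, Appendix C.1) import the conditional Poisson law of the global index $n^*$, thin it to the local index, and finish with a two-case Taylor estimate. The thinning step asserts that, given $n^*$, the variable $K-1$ is $\mathrm{Binomial}(n^*-1,\pi(j^*))$. This can fail, because the fact that a candidate lost carries information about its bin. For example, take $J=2$, uniform $\pi$ and $Q=P_1$. The first candidate in $B_1$ wins, so $K=1$ always, although $n^*=2$ with probability $1/4$. Their theorem is unaffected, and our proof does not use the global index.

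**Deletion arguments.** Counting by removing one sample is classical, as in Efron's (1965) identity for random convex hulls and the sampling lemma of Gärtner and Welzl (2001). Li (2026) applies the Mecke equation to the winning point of PFR, together with the exponential law of its score. Our first use of Lemma 2.1 is of the same kind. That paper and Flamich et al. (2026) prove sharp bounds on the entropy conditioned on the entire Poisson process, whereas (1) concerns the unconditional entropy of the message. We know of no earlier proof that bounds the index by deleting a loser. Our last step, comparison with a Zipf distribution, is taken from Li and El Gamal (2018).

## 5 Conclusions and Limitations

The codelength theorem for space partitioning follows from measuring two regions and deleting one candidate at a time. The distribution $\pi$ cancels in both measurements, which explains why the bound does not depend on the search heuristic.

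The argument needs i.i.d. exponential gaps, so it does not cover ordered random coding with a finite candidate budget. It does not address the runtime or the size of $\epsilon$ for particular distributions, and we have not optimised the constants.

## A Proofs and Derivations

### A.1 Proof of Lemma 2.1

*Proof.* Deleting $C_n$ merges the gaps $\Delta_n$ and $\Delta_{n+1}$. For any $h\ge0$, the substitution $g=u+v$ in the density $e^{-u}e^{-v}$ gives
$$\mathbb E\,h(\Delta_n,\Delta_n+\Delta_{n+1})=\int_0^\infty e^{-g}\int_0^g h(u,g)\,du\,dg=\mathbb E\int_0^{\Delta_n}h(u,\Delta_n)\,du .$$
Apply this to $F(C_n,\Pi^{-n})$, holding all other gaps and all marks fixed. Then integrate out $M_n$, and renumber the later gaps and marks, which are i.i.d. With $t=T_{n-1}+u$, we obtain
$$\mathbb E\,F(C_n,\Pi^{-n})=\mathbb E\int_{T_{n-1}}^{T_n}\!\int F\big((t,m),\Pi\big)\,\mu(dm)\,dt .$$
Now sum over $n$, using $T_n\to\infty$. ∎

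### A.2 Proof of Theorem 3.1

**Theorem 3.1 (restated).** *With $A$ as in (4), $\ \mathbb H[j^*,K]\le\log_2J+A+\log_2(A+2)+2$.*

*Proof.* We delete first the winner and then a loser, with $X=x$ fixed. Afterwards we average over $X$ and bound the entropy.

A point $c=(t,j,z)$ has score below $u$ exactly when $t<u\,w(z)/\pi(j)$. Integrating over $t$ and using (3), we get, for $f\ge0$ and $u>0$,
$$\int f(z)\,\mathbf 1\{\tau(c)<u\}\,\nu(dc)=u\,\mathbb E_Q[f]. \tag{7}$$
In particular, by Lemma 2.1, the expected number of scores below any $u$ is finite. Almost surely some score is finite, and no two finite scores tie, because the times have joint densities and are independent of the marks. So the winner exists and is unique, and $W:=w(Z^*)>0$.

Below, $\tau^*(\cdot)$, $C^*(\cdot)$ and $W(\cdot)$ denote these quantities computed from the indicated sequence.

**Delete the winner.** Candidate $n$ wins exactly when $\tau(C_n)<\tau^*(\Pi^{-n})$. By Lemma 2.1 and (7),
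$$\mathbb E f(Z^*)=\mathbb E\sum_nf(Z_n)\,\mathbf 1\{\tau(C_n)<\tau^*(\Pi^{-n})\}=\mathbb E[\tau^*]\;\mathbb E_Q[f].$$
Taking $f=1$ gives $\mathbb E[\tau^*]=1$. General $f$ then gives $Z^*\sim Q$.

**Delete a loser.** Each of the $K-1$ candidates $C_n\prec C^*$ satisfies $C^*(\Pi^{-n})=C^*$. Also, $\nu\{c:c\prec C^*\}=\pi(j^*)T^*=W\tau^*$. By Lemma 2.1,
$$\mathbb E\,\frac{K-1}{W}\le\mathbb E\sum_n\frac{\mathbf 1\{C_n\prec C^*(\Pi^{-n})\}}{W(\Pi^{-n})}=\mathbb E\,\frac{\nu\{c:c\prec C^*\}}{W}=\mathbb E[\tau^*]=1. \tag{8}$$

**Bound the entropy.** Expectations now include $X$. Since $K\le\max\{1,W\}\big(1+\frac{K-1}{W}\big)$, Jensen's inequality, $Z^*\sim Q$ and (8) give
$$\mathbb E\log_2K\le\mathbb E\log_2^+W+\log_2\Big(1+\mathbb E\,\frac{K-1}{W}\Big)\le A+1=:a. \tag{9}$$
Put $s=1+1/a$, so that $\zeta(s)=\sum_{k\ge1}k^{-s}\le1+\int_1^\infty y^{-s}dy=a+1$. Entropy is at most cross-entropy against the distribution $(j,k)\mapsto k^{-s}/(J\zeta(s))$. Therefore
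$$\mathbb H[j^*,K]\le\log_2J+s\,\mathbb E\log_2K+\log_2\zeta(s)\le\log_2J+a+1+\log_2(a+1). \tag{10}$$
This is (5). Since $A\ge0$, we have $\log_2(A+2)\le\log_2(A+1)+1$, and substituting (4) gives (1) with constant 3. ∎

### A.3 Proof of Theorem 3.2

**Theorem 3.2 (restated).** *For GPRS with space partitioning, $\ \mathbb H[j^*,K]\le\log_2J+A+\log_2(A+1)+5.3$.*

*Proof.* Fix $X=x$. Let $C^*$ now be the candidate returned by GPRS, and put $L=\nu\{c:c\prec C^*\}=\pi(j^*)T^*$. Deleting a rejected candidate does not change $C^*$. So the first two steps of (8), with $L$ in place of $W$, give $\mathbb E[(K-1)/L]\le1$.

Since $T^*$ is one of the $T_n$, its law has no atoms, and $U=S(T^*)$ is uniform on $(0,1)$. The acceptance rule, (6) and the monotonicity of $S$ give
$$\frac{w(Z^*)}{\pi(j^*)}\ge\sigma^{-1}(T^*)\ge T^*U,\qquad\text{that is,}\qquad L\le\frac{w(Z^*)}{U}.$$
We have $Z^*\sim Q$ and $\mathbb E[-\log_2U]=\log_2e$. Averaging over $X$ therefore yields $\mathbb E\log_2^+L\le A+\log_2e$.

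Hence (9) and (10) hold with $L$ in place of $W$ and $a=A+1+\log_2e$. The claim follows from $a+1\le(A+1)(2+\log_2e)$ and $2+\log_2e+\log_2(2+\log_2e)<5.3$. ∎
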